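# The Power of Private Persuasion in Random Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matchmaker who knows the state of the world can signal to the agents and thereby change which matchings are stable. Shaki, Gan and Kraus introduced this problem and showed that optimal private signaling is NP-hard with two worlds. We determine how much signaling achieves in a large random market. There are $n$ agents per side with independent uniform ex ante values, and $d$ equally likely worlds shift each value by $\pm\tau$. The principal has an arbitrary utility in $[0,1]$ for each pair, independent of the world and of the agents' values. Let $F(\Lambda)$ be the value of the best fractional matching with weight at most $\Lambda/n$ on each pair. For $d\ge d_0(\varepsilon)$ and $\tau\ge C(\varepsilon)\min\{1,\sqrt{2^d/n}\}$, we prove that the expected value of private persuasion lies between $F(2^{(1-\varepsilon)d})-\varepsilon n$ and $F(2^{(1+\varepsilon)d})+\varepsilon n$. A polynomial-time algorithm attains the lower bound with an exactly stable policy that sends one bit to each agent. In contrast, public persuasion is asymptotically worth no more than a uniformly random matching whenever $d=o(n/\log n)$. For a large enough constant $\tau$, private signals enforce a prescribed matching with $(2+\varepsilon)\log_2 n$ worlds, and the constant $2$ is sharp. Public signals need $\exp(\Omega(n/\log n))$ worlds.

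## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), an informed principal commits to a signaling policy in order to influence rational receivers. In stable matching (Gale and Shapley, 1962), two groups of agents must be paired so that no two agents would rather leave their partners for each other. Shaki, Gan and Kraus (2025) combined the two models. The agents' values depend on a world that only the principal observes. She sends signals and selects a matching, which must be stable under the beliefs that her signals create. They classified the worst-case complexity of her problem in several regimes, and gave small examples in which signaling helps and private signaling helps more.

This leaves open the question that motivates the model: *how much control over the matching does information give the principal?* We answer it for the classical random market, extended with a hidden state. Public signals give her asymptotically nothing until the number of worlds is nearly linear in the size of the market. With private signals, each additional world roughly doubles the factor by which she can favor the pairs she likes. Logarithmically many worlds remove the stability constraint altogether, provided that the hidden part of the values is large enough.

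| | almost all agents matched within $T$ groups | almost all pairs of a given matching | a given matching | every matching |
|---|---|---|---|---|
| *private* | $\approx\log_2T$ (Thm. 5.3) | $\approx\log_2n$ (Thm. 5.3) | $\approx2\log_2n$ (Thm. 5.4) | $\approx3\log_2n$ (Thm. 5.4) |
| *public* | $\Omega(n/\log n)$ (Thm. 6.1) | $e^{\Omega(n/\log n)}$ (Thm. 6.2) | $e^{\Omega(n/\log n)}$ (Thm. 6.2) | $e^{\Omega(n/\log n)}$ (Thm. 6.2) |

**Table 1.** Number of worlds needed for each goal in a random market with sign noise (Section 2.1). Here "$\approx$" means necessary and sufficient up to a factor $1\pm\varepsilon$, and $\tau$ and $T$ are constants that are large in terms of $\varepsilon$.

**Motivation.** Stability is usually seen as leaving a clearinghouse little discretion. In a large random market, a school district that wants particular groups of students in particular schools gains almost nothing by choosing among stable matchings. Our results show that this conclusion survives public announcements about any modest number of worlds, and fails once messages can be personalized. For an objective that depends on a fixed number of groups, a constant number of worlds suffices, even if they change the values by only $O(n^{-1/2})$. This is useful to a planner with distributional goals. It is also a warning to a regulator who takes the absence of blocking pairs as evidence that a platform has not steered the outcome.

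### 1.1 Challenges and Contributions

There are two obstacles. First, posteriors average to the prior, so an agent who is sometimes made more content with her partner must at other times be made less content. Second, stability must hold for every pair. With constantly many worlds, a constant fraction of the agents cannot be persuaded in the required way, and each of them constrains others.

Our contributions are as follows. Throughout, the market is random and the principal's utility is independent of the world and of the agents' values.

- **The value of private persuasion.** Suppose each value is $\tau$ above its mean in a random half of the worlds and $\tau$ below it in the others. For large $n$, $d\ge d_0(\varepsilon)$ and $\tau\ge C(\varepsilon)\min\{1,\sqrt{2^d/n}\}$, Theorem 5.3 shows that, for every objective,
$$F\big(2^{(1-\varepsilon)d}\big)-\varepsilon n\ \le\ \mathbb E\,\mathrm{OPT}_{\rm priv}\ \le\ F\big(2^{(1+\varepsilon)d}\big)+\varepsilon n .$$
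The benchmark $F(\Lambda)$ allows each pair to be $\Lambda$ times as likely as in a uniformly random matching.

- **An efficient algorithm.** The lower bound is attained in polynomial time, with one bit per agent and no blocking pair (Theorem 4.1). The algorithm also works for other bounded noise, including centered uniform noise, with a smaller constant in the exponent.

- **Sharp thresholds for complete control.** For $\pm\tau$ noise with $\tau$ a large constant, the thresholds for enforcing one given matching and for enforcing every matching are $2\log_2n$ and $3\log_2n$ (Theorem 5.4). With a different policy, $O(\log n)$ worlds still suffice when potential blocking partners learn from each other (Theorem 5.5).

- **Limits of public persuasion.** If $d=o(n/\log n)$, every matching that is stable under some common belief has utility $F(1)+o(n)$ (Theorem 6.1). For enforcing a given matching with a large constant $\tau$, the numbers of worlds needed by private and public signals are doubly exponentially apart (Theorem 6.2).

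Table 1 collects the resulting thresholds.

### 1.2 Related Work

We use the model and stability notion of Shaki et al. (2025). With constantly many worlds and non-degenerate values, they show that public persuasion is polynomial and private persuasion is NP-hard. In our random markets, the tractable problem has asymptotically no value, while the hard one can bring an efficient principal close to her first best. Hssaine and Banerjee (2018) study signaling in team formation. Dughmi and Xu (2017) construct instances with a large gap between private and public persuasion of binary-action receivers without externalities. We know of no earlier analysis of the value of persuasion in random matching markets.

The study of random markets rests on Knuth's (1976) integral for the probability that a matching is stable, developed by Pittel (1989, 1992). Ashlagi, Kanoria and Leshno (2017) show that unbalanced markets have an essentially unique stable matching. Ashlagi, Braverman and Zhao (2023) show that scaled ranks in every stable matching are approximately exponentially distributed. Our Lemma 4.4 is a tail bound of this kind, and it and Theorem 6.1 use the Knuth–Pittel method. Pittel (2019) shows that random partial orders admit superexponentially many weakly stable matchings in expectation. Dominance across worlds is also a partial order, but weak stability under it is only necessary for persuasion. Our sharp upper bound uses Bayes' rule as well.

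Liu, Mailath, Postlewaite and Samuelson (2014) and Arnosti, Immorlica and Lucier (2015) define stability for agents who draw inferences from each other's behavior. Our policy for such agents adapts the unraveling idea of Rubinstein's (1989) e-mail game, used in information design by Morris, Oyama and Takahashi (2024). We also borrow the depth-first search argument for long cycles of Ben-Eliezer, Krivelevich and Sudakov (2012), the sampling of posteriors of Cheng et al. (2015), and a standard edge-counting argument from bootstrap percolation.

## 2 Preliminaries

There are two sets $A$ and $B$ of $n$ agents each. A *matching* $M$ pairs all of them, and $M(x)$ is the partner of $x$. The world $\omega$ is uniform on $\Omega=\{1,\dots,d\}$, where $d\ge2$. Agent $x$ has value $v_x(y\mid\omega)$ for an agent $y$ on the other side, and expected value $v_x(y\mid p)$ under a belief $p\in\Delta(\Omega)$. The principal's utility is $u(M)=\sum_{(a,b)\in M}u(a,b)$, where $u(a,b)\in[0,1]$.

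**Private Persuasion.** A policy maps each world to a distribution over pairs $(g,M)$, where $g=(g_x)_{x\in A\cup B}$. Agent $x$ observes $(g_x,M)$ and forms her posterior. The policy is *stable* if, with probability one, no two agents strictly prefer each other to their partners, each under her own posterior. We write $\mathrm{OPT}_{\rm priv}$ for the largest expected utility of a stable policy. A matching is *enforceable* if some stable policy always selects it.

**Public Persuasion.** A policy is *public* if all agents receive the same signal. The optimum over stable public policies is $\mathrm{OPT}_{\rm pub}$.

### 2.1 Random Markets in an Uncertain World

**Definition 2.1 (Random market).** For every ordered pair $(x,y)$ of agents on opposite sides, let
$$v_x(y\mid\omega)=1-\ell_{xy}+\tau\,h_{xy}(\omega).$$
The *losses* $\ell_{xy}$ are uniform on $[0,1]$. The *noise vectors* $h_{xy}\in[-1,1]^d$ have a common distribution and coordinates that sum to zero. All losses and noise vectors are independent.

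Once drawn, the market is common knowledge, and only $\omega$ is hidden. Under the prior, preferences are determined by the losses, so they form the classical uniformly random market. We single out two noise distributions.

- *Sign noise:* $d$ is even, and $h$ is uniform on the zero-sum vectors in $\{-1,1\}^d$.
- *Centered noise:* $h$ is obtained from $d$ independent draws of a fixed non-constant distribution on $[0,1]$ by subtracting their average.

The parameters $d$, $\tau\in(0,n]$ and $u$ may depend on $n$, but they are fixed before the market is drawn. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$. The accuracy $\varepsilon\in(0,1)$ is always a constant. Running times count arithmetic operations.

**Definition 2.2 (Benchmark).** For $\Lambda\ge1$, let $F(\Lambda)$ be the maximum of $\sum_{a,b}u(a,b)X_{ab}$ over matrices $X$ with entries in $[0,\Lambda/n]$ and all row and column sums at most $1$.

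Thus $F(1)$ is the expected utility of a uniformly random matching. For $\Lambda\ge n$, $F(\Lambda)$ is the first best, $\max_Mu(M)$.

**Two Examples.** Split each side into $T$ equal groups, and let $u(a,b)$ indicate that $a$ and $b$ are in corresponding groups. Then $F(\Lambda)=n\min\{1,\Lambda/T\}$. If instead $u$ is the indicator of a target matching, then $F(\Lambda)=\min\{n,\Lambda\}$. These objectives give the first two columns of Table 1.

## 3 Structure of Private Policies

### 3.1 One-Bit Policies

A pair blocks only if both members want to deviate at the same time. It is therefore enough to keep one side content at any moment, and this side need not always be the same.

Fix $\alpha\in(0,1)$ and let $L=\lceil9/\alpha\rceil$.

**Definition 3.1 (One-bit policy).** Take a matching $M$. Give each agent $x$ a *radius* $r_x\in[0,\alpha\tau/4]$ and a zero-sum *direction* $z_x\in[-1,1]^d$, and put $\lambda_x=r_x/(\alpha\tau)\le1/4$. The policy always selects $M$, and picks a side by a secret fair coin. Every agent on that side receives $+$. Each agent $x$ on the other side receives $+$ with probability $2\lambda_x(1+z_x(\omega))$, and $-$ otherwise.

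Let $W_x^+$ be the set of agents whom $x$ strictly prefers to $M(x)$ after signal $+$. Let $W_x$ be the set of those she strictly prefers after at least one of the two signals. A *conflict* is a pair $(x,y)$ with $y\in W_x^+$ and $x\in W_y$. Finally, define
$$\operatorname{sep}_x(y)=\tfrac1d\langle h_{xM(x)}-h_{xy},\,z_x\rangle\in[-2,2].$$

**Lemma 3.2.** *A one-bit policy without conflicts is stable. Moreover:*

*(a) If $r_x\ge\ell_{xM(x)}$ and $y\in W_x$, then $\ell_{xy}\le Lr_x$.*

*(b) If $r_x\ge\ell_{xM(x)}$ and $y\in W_x^+$, then $\operatorname{sep}_x(y)<\alpha$.*

*(c) If $r_x=0$ or $\operatorname{sep}_x(y)=0$, then after either signal $x$ strictly prefers $y$ to $M(x)$ exactly when $\ell_{xy}<\ell_{xM(x)}$.*

*Proof.* Some member of every pair receives $+$, so a blocking pair gives a conflict. In world $\omega$, agent $x$ receives $+$ with probability $\frac12+\lambda_x+\lambda_xz_x(\omega)$. Her posteriors are therefore
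$$p^\pm(\omega)=\frac1d\pm\frac{\lambda_xz_x(\omega)}{d(1/2\pm\lambda_x)}.$$
Since noise vectors sum to zero,
$$v_x(y\mid p^\pm)-v_x(M(x)\mid p^\pm)=\ell_{xM(x)}-\ell_{xy}\mp\frac{r_x}{1/2\pm\lambda_x}\cdot\frac{\operatorname{sep}_x(y)}{\alpha}.$$
The last term has absolute value at most $8r_x/\alpha$, which gives (a). After signal $+$ it subtracts at least $r_x$ whenever $\operatorname{sep}_x(y)\ge\alpha$, which gives (b). It vanishes in case (c). ∎

### 3.2 An Obstruction

The next observation applies to all private policies.

**Lemma 3.3.** *Suppose a stable policy selects $M$ with positive probability, and let $p$ be the distribution of the world given $M$. Then there is no pair $(a,b)$ with*
$$h_{ab}=h_{aM(a)},\qquad\ell_{ab}<\ell_{aM(a)},\qquad v_b(a\mid p)>v_b(M(b)\mid p).$$

*Proof.* The first two conditions make $a$ prefer $b$ in every world. Given $M$, the posteriors of $b$ average to $p$. So $b$ strictly prefers $a$ with positive probability, and the pair then blocks. ∎

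### 3.3 Separating Noise Vectors

The natural direction for an agent is her partner's noise vector $h$. Sometimes we must also leave unchanged her comparison with one other agent, whose vector is $h'$. For this purpose, let $z(h,h')$ be the point of the segment $[h,h']$ that is orthogonal to $h-h'$, or $0$ if there is no such point. In both cases $\langle h-h',z(h,h')\rangle=0$.

For independent noise vectors $h,h',h''$, define
$$q_1=\mathbb P\big(\langle h-h'',h\rangle<\alpha d\big),\qquad q_2=\mathbb P\big(\langle h-h'',z(h,h')\rangle<\alpha d\big).$$
The following estimates are proved in the appendix.

**Lemma 3.4.** *For sign noise and any $\eta>0$, there is an $\alpha$ such that $q_1\le2^{-(1-\eta)d}$ and $q_2\le2^{-d/10}$ for all large $d$. For centered noise, there are $\alpha,c'>0$ such that $q_1,q_2\le2^{-c'd}$ for all large $d$.*

## 4 Efficient Private Persuasion

**Theorem 4.1.** *For every $\varepsilon$ there are $C$ and $d_0$ with the following property. Suppose the noise is sign noise, $n\ge C$, $d\ge d_0$, and*
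$$1\le\Lambda\le\min\{n,2^{(1-\varepsilon)d}\},\qquad\tau\ge C\sqrt{\Lambda/n}.$$
*Then a randomized polynomial-time algorithm always outputs a stable one-bit policy, whose utility has expectation at least $F(\Lambda)-\varepsilon n$. The expectation is over the market and the algorithm.*

*The same holds for centered noise with $2^{cd}$ in place of $2^{(1-\varepsilon)d}$. In that case $c>0$ depends only on the underlying distribution, and $C$ and $d_0$ may also depend on it.*

We first set the parameters. Let $C_0\le C$ be a large constant, and put
$$D=\min\{n,C_0\Lambda\},\quad K=\lceil12\ln D\rceil,\quad r_0=\frac K{\sqrt n},\quad r=\sqrt{\frac Dn},\quad\Delta=(LK)^2 .$$
Then $C_0\le D\le n$ and $r_0\le r\le1$. We will use only that, for constants $\alpha,\zeta>0$ independent of $C_0$,
$$q_1\le D^{-1-\zeta},\qquad q_2\le D^{-\zeta},\qquad r\le\alpha\tau/4.\tag{1}$$
For sign noise, apply Lemma 3.4 with $\eta=\varepsilon/3$, let $\zeta=\varepsilon/10$, and take $d_0$ so large that $D\le2^{(1-\varepsilon/2)d}$. For centered noise, let $c=c'/3$ and $\zeta=1/2$, and take $d_0$ so large that $D\le2^{c'd/2}$. The last condition in (1) holds if $C\ge4\sqrt{C_0}/\alpha$.

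In this section, $o(1)$ denotes a quantity that tends to $0$ as $C_0\to\infty$, uniformly in the other parameters once $\varepsilon,\alpha,\zeta$ are fixed.

The construction uses two scales. At the small radius $r_0$, we add signals to an ordinary stable matching so that few agents want anyone else after signal $+$. This frees almost all agents to be rematched at the larger radius $r$.

### 4.1 A Stable Baseline

Let $M_0$ minimize the total loss among matchings that are stable under the prior. Preferences are almost surely strict, so $M_0$ can be computed efficiently (Vande Vate, 1989). Write $h_x=h_{xM_0(x)}$, and call $x$ *deep* if $\ell_{xM_0(x)}>r_0$. Two agents $x,y$ are *neighbors* if they are not partners in $M_0$ and $\ell_{xy},\ell_{yx}\le Lr_0$.

An agent $x$ is a *seed* if at least one of the following holds:

- (S1) $x$ is deep.
- (S2) Some deep $y$ has $\ell_{yx}<\ell_{yM_0(y)}$ and $\ell_{xy}\le Lr_0$.
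- (S3) $x$ has more than $3\Delta$ neighbors.
- (S4) $x$ has a neighbor $y$ with $\langle h_x-h_{xy},h_x\rangle<\alpha d$.

An agent $x$ is *fragile* if she has at most $3\Delta$ neighbors, and two distinct neighbors $y,y'$ satisfy $\langle h_x-h_{xy},z(h_x,h_{xy'})\rangle<\alpha d$.

We now build a set $U$ of agents who will be left uninformed. Start with the seeds. Repeatedly add any agent with two neighbors in $U$, and any fragile agent with a neighbor in $U$, until no more can be added.

The *baseline* is the following one-bit policy for $M_0$. Agents in $U$ have radius $0$. Every other agent $x$ has radius $r_0$. Her direction is $h_x$ if she has no neighbor in $U$, and $z(h_x,h_{xy'})$ if $y'$ is her unique neighbor in $U$. Such an agent is not deep, so Lemma 3.2(a) and (b) apply to her.

**Lemma 4.2.** *The baseline has no conflict.*

*Proof.* Suppose $y\in W_x^+$ and $x\in W_y$. If both agents are in $U$, they block $M_0$ under the prior, which is impossible.

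If neither is in $U$, then they are neighbors by Lemma 3.2(a), and $\operatorname{sep}_x(y)<\alpha$ by (b). If $x$ has no neighbor in $U$, she satisfies (S4). If she has one, it differs from $y$, so she is fragile. Either way $x\in U$, a contradiction.

Finally, suppose exactly one of the two is in $U$. Call that agent $y'$ and the other $x'$. Then $y'$ prefers $x'$ under the prior, and $\ell_{x'y'}\le Lr_0$ by (a). Since $x'$ does not satisfy (S2), $y'$ is not deep. Hence $\ell_{y'x'}\le r_0$, and $y'$ is the unique neighbor of $x'$ in $U$. It follows that $\operatorname{sep}_{x'}(y')=0$. By (c), $x'$ also prefers $y'$ under the prior, contradicting the stability of $M_0$. ∎

### 4.2 Using Safe Pairs

An agent $x$ is *pinned* by $y$ if $x\in W_y^+$ in the baseline and $\ell_{xy}\le Lr$. We call the pairs of $M_0$ *couples*. A couple is *free* if neither member is pinned by anyone.

A pair is a *candidate* if both of its losses are at most $r$. A candidate is *unsafe* if, for one of its members $x$, with $y$ the other member, there is $y'\ne y$ such that
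$$\ell_{xy'},\ \ell_{y'x}\le Lr\qquad\text{and}\qquad\langle h_{xy}-h_{xy'},h_{xy}\rangle<\alpha d.$$
Other candidates are *safe*. Each pair is a candidate with probability $r^2=D/n$, independently of the others. By a union bound and (1),
$$\mathbb P(\text{unsafe}\mid\text{candidate})\le2L^2Dq_1=o(1).\tag{2}$$

**Lemma 4.3.** *Take any set of free couples and rematch their members among themselves using safe pairs, obtaining a matching $M$. Give each rematched agent $x$ radius $r$ and direction $h_{xM(x)}$. Leave all other agents as in the baseline. The resulting policy is stable.*

*Proof.* Agents who are not rematched keep their sets $W^+$ and $W$. Suppose $y\in W_x^+$ and $x\in W_y$. By Lemma 4.2, at least one of the two is rematched.

If only $y$ is rematched, then $\ell_{yx}\le Lr$ by Lemma 3.2(a). So $y$ is pinned by $x$, a contradiction.

If $x$ is rematched, then $\ell_{xy}\le Lr$ and $\operatorname{sep}_x(y)<\alpha$. Her new pair is safe, so $\ell_{yx}>Lr$. By (a), $y$ must have radius $0$. Thus $y$ is not rematched, and $x\in W_y^+$ by (c). So $x$ is pinned by $y$, again a contradiction. ∎

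### 4.3 Bounding the Number of Pinned Agents

Let $t_x=\max\{K,\lceil\sqrt n\,\ell_{xM_0(x)}\rceil\}$. The next lemma concerns only the classical random market and is proved in the appendix.

**Lemma 4.4.** *With probability $1-o(1)$, $\ \sum_{x\text{ deep}}t_x=O\big((n/D)\ln D\big)$.*

**Lemma 4.5.** *The expected number of pinned agents is $o(n)$.*

*Proof.* We proceed in four steps.

**Step 1: degrees.** For an integer $t\ge K$ and a real $w\ge1$, let $N_y(t,w)$ count the agents $x$ with $\ell_{yx}\le t/\sqrt n$ and $\ell_{xy}\le w/\sqrt n$. This count is binomial with mean at most $tw$, so
$$\mathbb E\,(N_y(t,w)-3tw)_+\le\mathbb E\,e^{N_y(t,w)-3tw}\le e^{(e-4)tw}\le e^{-t}.$$
The sum over all $y$ and $t\ge K$ is at most $4nD^{-12}$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_y\max_{t\ge K}\,(N_y(t,w)-3tw)_+\le n/D\qquad\text{for }w\in\{LK,\ L\sqrt D\}.\tag{3}$$
Because of the maximum, (3) applies even when $t$ depends on the market.

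**Step 2: seeds.** Assume (3) and the conclusion of Lemma 4.4. The number of agents satisfying (S1) or (S2) is at most
$$\sum_{y\text{ deep}}\big(1+N_y(t_y,LK)\big)\le nD^{-1+o(1)}.$$
At most $n/D$ agents satisfy (S3), by (3) with $t=w=LK$.

The matching $M_0$ and the neighbor relation depend only on the losses. So the unconditional expected number of agents satisfying (S4) is at most $2n\Delta q_1\le nD^{-1+o(1)}$. Hence, with probability $1-o(1)$, there are at most $s_0=\lfloor nD^{-0.9}\rfloor$ seeds.

**Step 3: growth of $U$.** Let $s=\lceil nD^{-3/4}\rceil$ and $\beta=s/n\in[D^{-3/4},2D^{-3/4}]$. Note that $s_0\le sD^{-0.15}$.

Suppose there are at most $s_0$ seeds and $|U|\ge s$. Consider the first $s$ agents placed in $U$. Each of the last $s-s_0$ of them has two earlier neighbors, or is fragile and has one. If $f$ of these $s-s_0$ agents are fragile, the $s$ agents span at least $m=2(s-s_0)-f\ge s/2$ neighbor pairs.

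The neighbor graph is contained in a random graph with independent edges of probability at most $\Delta/n$. So a fixed set of $s$ agents spans at least $m$ pairs with probability at most
$$\binom{s^2}{m}\Big(\frac\Delta n\Big)^m\le(6\Delta\beta)^m.$$
Given the losses, agents are fragile independently, each with probability at most $9\Delta^2q_2$. Put $\eta=\max\{9\Delta^2q_2,6\Delta\beta\}$, so that $\Delta\eta=o(1)$. A union bound over the set and its $f$ fragile agents bounds the probability of our supposition by
$$\Big(\frac{2e}\beta\Big)^s2^s(6\Delta\beta\eta)^{s-s_0}=(4e)^s\beta^{-s_0}(6\Delta\eta)^{s-s_0}\le(8e)^s(6\Delta\eta)^{s/2}=o(1).$$
Here we used $\beta^{-s_0}\le D^{s_0}\le2^s$. Thus $|U|<s$ with probability $1-o(1)$.

**Step 4: pinned agents.** Let $U'$ consist of $U$ and all neighbors of its members. On the events above, (3) gives $|U'|\le(1+3\Delta)s+n/D$, and so $\sum_{y\in U'}t_y\le nD^{-3/4+o(1)}$. Every $x\in W_y^+$ has $\ell_{yx}\le Lt_y/\sqrt n$. The number of agents pinned by members of $U'$ is therefore at most
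$$\sum_{y\in U'}N_y(Lt_y,L\sqrt D)\le3L^2\sqrt D\sum_{y\in U'}t_y+\frac nD\le nD^{-1/4+o(1)}.$$

If $x$ is pinned by some $y\notin U'$, then $x\ne M_0(y)$, $\ell_{yx}\le Lr_0$, $\ell_{xy}\le Lr$, and $\langle h_y-h_{yx},h_y\rangle<\alpha d$. The expected number of such pairs is at most $2nL^2K\sqrt D\,q_1=o(n)$. The exceptional events contribute a further $o(n)$ to the expectation. ∎

### 4.4 Efficient Algorithm

It remains to choose a valuable rematching. Let $\delta=\varepsilon/7$, $k=\lceil1/\delta\rceil$ and $j=\lceil\delta n/k\rceil$.

We view each safe pair $(a,b)$ as an arc from the couple of $a$ to the couple of $b$, allowing loops. Any family of disjoint directed cycles on free couples is then a rematching covered by Lemma 4.3.

> **Algorithm 1: Compute a stable one-bit policy**
>
> 1. Compute the baseline, the free couples and the safe pairs.
> 2. Let $X$ attain $F(\Lambda)$. Let $\rho_a$ and $\kappa_b$ be the amounts by which the row and column sums of $(1-\delta)X$ fall short of $1$. Put $X'_{ab}=(1-\delta)X_{ab}+\rho_a\kappa_b/\sum_{a'}\rho_{a'}$.
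> 3. Put $Y_{ab}=X'_{ab}/r^2$ for candidates and $Y_{ab}=0$ otherwise. Delete the unsafe entries. Scale down the rows, and then the columns, whose sums exceed $1$.
> 4. Sample a partial matching with these marginals by the Birkhoff–von Neumann decomposition. Delete its pairs that touch a couple that is not free, and call the result $P$.
> 5. The arcs of $P$ form disjoint cycles and paths. Keep the cycles. Cut each path into segments of $k$ couples, discarding fewer than $k$ couples from its end.
> 6. Join segments into one further cycle by the depth-first search described below, discarding all segments if no cycle is found. Rematch along all the cycles as in Lemma 4.3.

*Proof of Theorem 4.1.* Every couple on a cycle is incident to an arc of $P$ and is therefore free. By Lemma 4.3, the output is always stable. All steps take polynomial time.

**Steps 2–4.** The matrix $X'$ is doubly stochastic and has value at least $F(\Lambda)-\delta n$. Since $\sum_a\rho_a\ge\delta n$, its entries are at most $2\Lambda/(\delta n)$.

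Before the deletions, $\mathbb EY=X'$. Each row or column sum of $Y$ has mean $1$. Its variance is $0$ if $D=n$, and at most $2\Lambda/(\delta D)=2/(\delta C_0)$ otherwise. Together with (2), this shows that Step 3 removes expected mass $o(n)$. By Lemma 4.5, Step 4 removes $o(n)$ pairs in expectation. Hence
$$\mathbb E|P|\ge n-o(n),\qquad\mathbb E\,u(P)\ge F(\Lambda)-\delta n-o(n).$$

**Expansion.** With probability $1-o(1)$, any $j$ agents of $A$ and any $j$ agents of $B$ contain a safe pair. Indeed, by a Chernoff bound, two such sets contain at least $j^2D/(2n)=\Omega(nD)$ candidates except with probability $e^{-\Omega(nD)}$, and there are at most $4^n$ choices of sets. By (2) and Markov's inequality, the whole market has only $o(nD)$ unsafe candidates with probability $1-o(1)$.

**Steps 5–6.** Assume this expansion property, and let $m$ be the number of segments. Draw an arc from one segment to another if there is an arc from the last couple of the former to the first couple of the latter. Run depth-first search on this digraph.

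At some moment the finished and the unvisited segments are equally numerous. No arc leads from a finished segment to an unvisited one, so there are fewer than $j$ of each. The stack is then a directed path of more than $m-2j$ segments. If $m\ge4j$, an arc from one of its last $j$ segments to one of its first $j$ closes a cycle that misses at most $4j$ segments. If $m<4j$, fewer than $4j$ segments are missed in any case.

Counting isolated couples as paths, $P$ has $n-|P|$ paths. So the number of its pairs that are lost is at most
$$k(n-|P|)+n/k+4jk,$$
which has expectation at most $5\delta n+o(n)$. The expected utility is thus at least $F(\Lambda)-6\delta n-o(n)$. This exceeds $F(\Lambda)-\varepsilon n$ when $C_0$ is large. ∎

## 5 The Value of Private Persuasion

### 5.1 A Matching Upper Bound

We show that every matching a stable policy can select lies mostly within one of a few sparse random graphs. Such graphs cannot beat the benchmark.

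**Lemma 5.1.** *Let $H\subseteq A\times B$ contain each pair independently with probability at most $\Lambda/n$. Except with probability $e^{-2\varepsilon^2n}$, every partial matching in $H$ has utility at most $F(\Lambda)+\varepsilon n$.*

*Proof.* The marginals of a maximum-utility partial matching in $H$ are feasible in Definition 2.2, so its expected utility is at most $F(\Lambda)$. Changing the edges at one agent of $A$ changes the maximum by at most $1$. Apply McDiarmid's inequality. ∎

We need two further tools.

**Quantiles.** For a fixed belief $p$, the values $v_x(y\mid p)$ are i.i.d. with density at most $1$. Let $Q_{xy}(p)$ be the probability that a fresh value exceeds $v_x(y\mid p)$. These quantiles are i.i.d. uniform on $[0,1]$, and
$$Q_{xy}(p)<Q_{xy'}(p)-\gamma\quad\Longrightarrow\quad v_x(y\mid p)>v_x(y'\mid p)+\gamma.\tag{4}$$

**A net of beliefs.** For $d\le n$, let $\mathcal N$ be the set of beliefs whose coordinates are multiples of $1/(2n^4)$. Then $|\mathcal N|=e^{O(d\ln n)}$. Since $\tau\le n$, every belief $p$ has a rounding $\hat p\in\mathcal N$ that changes no value by more than $1/(2n^2)$.

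**Theorem 5.2.** *For sign noise and any $d$ and $\tau$, w.h.p. $\mathrm{OPT}_{\rm priv}\le F(18d2^d/\varepsilon^2)+3\varepsilon n$.*

*Proof.* Let $\Lambda=18d2^d/\varepsilon^2$ and $m=\lceil\varepsilon n\rceil$. We may assume $2^d\le n$, since otherwise $F(\Lambda)$ is the first best.

Fix the following data:

- a belief $\hat p\in\mathcal N$;
- positive integers $i,j\le n$ with $i(j-1)\ge\Lambda n/6$;
- sets $S\subseteq A$ and $S'\subseteq B$ of size $m$;
- a zero-sum sign vector $c_a$ for each $a\in S$.

Each pair $(a,b)\in S\times S'$ independently satisfies
$$h_{ab}=c_a,\qquad\ell_{ab}<i/n,\qquad Q_{ba}(\hat p)<(j-1)/n\tag{5}$$
with probability at least $i(j-1)/(2^dn^2)$. So the probability that no pair does is at most $e^{-3dn}$. There are at most $|\mathcal N|n^24^n2^{dn}\le e^{2dn}$ choices of data. Hence, w.h.p., every choice has a pair satisfying (5).

Now let a stable policy select $M$ with positive probability. Let $p$ be the distribution of the world given $M$, and let $\hat p$ be its rounding. Let $i$ be the largest integer such that at least $m$ agents of $A$ have $\ell_{aM(a)}\ge i/n$. Let $j$ be the largest integer such that at least $m$ agents of $B$ have $Q_{bM(b)}(\hat p)\ge j/n$.

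If $i(j-1)\ge\Lambda n/6$, apply (5) to these agents with $c_a=h_{aM(a)}$. By (4), the resulting pair contradicts Lemma 3.3. Therefore
$$(i+1)(j+1)\le\max\{2(n+1),\,6i(j-1)\}\le\Lambda n.$$
All but $2\varepsilon n$ pairs of $M$ lie in the graph
$$\{(a,b):\ \ell_{ab}<(i+1)/n,\ \ Q_{ba}(\hat p)<(j+1)/n\}.$$
For each fixed $(\hat p,i,j)$ with $(i+1)(j+1)\le\Lambda n$, this graph satisfies the hypothesis of Lemma 5.1. There are $e^{O(\ln^2n)}$ such triples, so a union bound completes the proof. ∎

Combining the two bounds gives our main result.

**Theorem 5.3.** *For every $\varepsilon$ there are $C$, $d_0$ and $n_0$ such that the following holds. In a random market with sign noise, $n\ge n_0$, $d\ge d_0$ and $\tau\ge C\min\{1,\sqrt{2^d/n}\}$, every $u$ satisfies*
$$F\big(2^{(1-\varepsilon)d}\big)-\varepsilon n\ \le\ \mathbb E\,\mathrm{OPT}_{\rm priv}\ \le\ F\big(2^{(1+\varepsilon)d}\big)+\varepsilon n .$$

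*Proof.* For the lower bound, use Theorem 4.1 with $\Lambda=\min\{n,2^{(1-\varepsilon)d}\}$. For the upper bound, use Theorem 5.2 with $\varepsilon/4$, and take $d_0$ so large that $288d/\varepsilon^2\le2^{\varepsilon d}$. The failure probability in that theorem tends to $0$ uniformly in $d$, $\tau$ and $u$, and $\mathrm{OPT}_{\rm priv}\le n$ always. ∎

### 5.2 Thresholds for Complete Control

**Theorem 5.4.** *Consider sign noise. For every $\varepsilon$ there is a $C$ such that each of the following holds w.h.p. when $\tau\ge C$.*

*(i) A matching fixed in advance is enforceable if $d\ge(2+\varepsilon)\log_2n$, and is not enforceable if $d\le(2-\varepsilon)\log_2n$.*

*(ii) All $n!$ matchings are enforceable if $d\ge(3+\varepsilon)\log_2n$, and some matching is not enforceable if $d\le(3-\varepsilon)\log_2n$.*

*Proof.* For the positive statements, take $\alpha$ from Lemma 3.4 with $\eta=\varepsilon/5$, and let $C=4/\alpha$. Given $M$, assign every agent $x$ radius $1$ and direction $h_{xM(x)}$. By Lemma 3.2(b), all sets $W_x^+$ are empty unless $\operatorname{sep}_x(y)<\alpha$ for some $x$ and some $y\ne M(x)$. For a fixed $M$, this has probability at most $2n^2q_1$. The probability that it happens for some $M$ is at most $2n^3q_1$. These bounds tend to $0$ under the respective hypotheses.

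For the negative statements, note that a policy that always selects $M$ has $p$ equal to the prior in Lemma 3.3.

In (i), condition on the losses and noise vectors of the pairs in $M$. W.h.p. at least $n/3$ agents on each side have loss at least $1/2$ for their partners. These agents form at least $n^2/9-n$ pairs outside $M$. Each is independently an obstruction as in Lemma 3.3 with probability at least $2^{-d}/4$. Since $n^22^{-d}\to\infty$, an obstruction exists w.h.p.

In (ii), the probability that every $a\in A$ has $n$ distinct noise vectors is at most $\exp(-n\binom n22^{-d})\to0$. So w.h.p. we can choose $a,b,b'$ with $h_{ab}=h_{ab'}$ and $\ell_{ab}<\ell_{ab'}$, looking only at the values of side $A$. With probability $1-1/n$, some $a'$ has $\ell_{ba'}>\ell_{ba}$. By Lemma 3.3, no matching containing $(a,b')$ and $(a',b)$ is enforceable. ∎

In particular, above the threshold in (i), a maximum-utility matching together with these signals is w.h.p. an exactly optimal private policy. The positive statements never use the distribution of the losses, so they hold for any fixed ex ante values in $[0,1]$.

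### 5.3 Agents Who Learn from Each Other

In the stability notion used so far, an agent conditions only on her own signal and the matching. Two agents who consider blocking might also show each other their signals. Alternatively, each might draw an inference from the other's willingness to deviate. Complete control survives both changes, with a different policy. We do not claim that this policy is also stable in the sense of Section 2.

**Theorem 5.5.** *There is a constant $C$ such that, for sign noise with $\tau\ge C$ and $d\ge C\ln n$, the following holds w.h.p. For every matching $M$, some policy with nonnegative integer signals always selects $M$ and satisfies, for every $(a,b)\notin M$:*

*(i) The signals $g_a$ and $g_b$ always differ. Given both signals, the agent with the smaller one strictly prefers her partner to the other agent.*

*(ii) Let $G_a,G_b$ be any sets of signals with $\mathbb P(g_a\in G_a,\,g_b\in G_b)>0$. Then one of the two agents has a signal in her set at which she strictly prefers her partner, conditional on the other's signal lying in the other set.*

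*Proof.* Draw an integer $\theta\ge0$ with probability proportional to $(4/5)^\theta$. By a fair coin, give one side the base $\theta$ and the other the base $\theta+1$. Independently for each agent $x$, add $2$ to her base with probability $\pi_x(\omega)$, which is $1/2$ if $h_{xM(x)}(\omega)=-1$ and $0$ otherwise. The result is $g_x$. Signals on opposite sides differ by $1$ or $3$.

Suppose $g_x=k<g_y$. If $g_y=k+3$, the likelihood of $\omega$ is proportional to $(1-\pi_x)\pi_y$. If $g_y=k+1$, it is proportional to
$$(1-\pi_x)(1-\pi_y)+\tfrac54(1-\pi_x)\pi_y\mathbf 1_{k\ge1}+\tfrac{25}{16}\pi_x\pi_y\mathbf 1_{k\ge2}.$$
So the likelihood is proportional to $\varphi(h_{xM(x)}(\omega),h_{yM(y)}(\omega))$ for one of four fixed functions $\varphi\ge0$. Each satisfies $\varphi(1,1)\ge\varphi(-1,1)$ and $\varphi(1,-1)>\varphi(-1,-1)$.

Suppose first that the eight sign patterns of $(h_{xM(x)},h_{yM(y)},h_{xy})$ occur equally often across the worlds. Then the posterior mean of $h_{xM(x)}$ is positive and that of $h_{xy}$ is zero. By continuity, there are absolute constants $c,\eta>0$ such that the difference is at least $c$ whenever all eight frequencies are within $\eta$ of $1/8$.

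Independent signs sum to zero with probability at least $1/(d+1)$. So by Hoeffding's inequality, the frequency condition fails for some choice of $(x,y,M(x),M(y))$ with probability $O(n^4d^3e^{-2\eta^2d})$. This tends to $0$ for large $C$, and (i) follows once $\tau>1/c$.

For (ii), take the smallest signal that either agent receives with positive probability on the event $\{g_a\in G_a,\,g_b\in G_b\}$. Whenever she receives it on this event, the other agent's signal is larger. Now average (i) over the other agent's signal. ∎

## 6 Using Public Signals

A public policy has a single belief with which to satisfy all $2n$ agents. We show that this is far too little freedom. Both results in this section hold for every noise distribution allowed by Definition 2.1.

**Theorem 6.1.** *If $d=o(n/\ln n)$, then w.h.p. every matching $M$ that is stable under some common belief has $|u(M)-F(1)|\le\varepsilon n$. In particular, $|\mathrm{OPT}_{\rm pub}-F(1)|\le\varepsilon n$.*

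*Proof.* Let $\gamma=n^{-2}$. Suppose $M$ is stable under $p$, and let $\hat p\in\mathcal N$ be the rounding of $p$. By (4), no two agents can both lower their quantiles at $\hat p$ by more than $\gamma$ by pairing up.

We bound the probability of this property for fixed $M$ and $\hat p$. Let $x_i,y_i$ be the two quantiles of the $i$-th pair of $M$, and put $s=\sum_ix_i$ and $t=\sum_iy_i$. The probability equals
$$\int_{[0,1]^{2n}}\prod_{i\ne j}\big(1-(x_i-\gamma)_+(y_j-\gamma)_+\big)\,dx\,dy\le e^2\int_{[0,1]^{2n}}\exp\Big(-st+\sum_ix_iy_i\Big)dx\,dy.$$
We have $\sum_ix_iy_i\le\min\{s,t\}\le\sqrt{st}\le st/\sqrt n+\sqrt n$. Put $\theta=1-n^{-1/2}$. Integrating first over $y$ bounds the probability by
$$e^{2+\sqrt n}\int_0^n\min\{1,(\theta s)^{-n}\}\frac{s^{n-1}}{(n-1)!}\,ds\le e^{2+\sqrt n}\,\theta^{-n}\,\frac{1+n\ln n}{n!}=\frac{e^{O(\sqrt n)}}{n!}.$$

Exposing a uniformly random matching one pair at a time gives a martingale for $u(M)$ with increments at most $2$. By Azuma's inequality, at most $2e^{-\varepsilon^2n/8}n!$ matchings have $|u(M)-F(1)|>\varepsilon n$. A union bound over these matchings and the $e^{o(n)}$ beliefs in $\mathcal N$ completes the proof. ∎

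For finer objectives, even a far larger number of worlds does not help.

**Theorem 6.2.** *For any $d$ and $\tau$, w.h.p.*
$$\mathrm{OPT}_{\rm pub}\le F\Big(\tfrac{32}\varepsilon(1+\tau)\sqrt{n\ln n\ln d}\Big)+2\varepsilon n.$$
*In particular, if $\tau$ is bounded and $\ln d=o(n/\ln n)$, a public policy obtains only $o(n)$ pairs of a target matching.*

*Proof.* Write the argument of $F$ as $4\gamma n$. We may assume $4\gamma<1$. Then $m=\lfloor\varepsilon^2n/\ln d\rfloor$ is at least $\varepsilon^2n/(2\ln d)$.

Given a belief $p$, let $\hat p$ be the empirical distribution of $m$ samples from $p$. By Hoeffding's inequality, a given value changes by more than $\gamma/2$ with probability at most $2e^{-m\gamma^2/(8\tau^2)}\le2n^{-4}$. So some such $\hat p$ preserves all $2n^2$ values to within $\gamma/2$. The possible empirical distributions form a fixed set of size at most $d^m\le e^{\varepsilon^2n}$.

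W.h.p., every $\hat p$ in this set has the following two properties.

1. Any two sets of at least $\varepsilon n$ agents on opposite sides contain a pair whose two quantiles are below $\gamma$. For one $\hat p$, this fails with probability at most $4^ne^{-\gamma^2\varepsilon^2n^2}\le e^{-2n}$.
2. Every partial matching of pairs with $\min\{Q_{ab}(\hat p),Q_{ba}(\hat p)\}\le2\gamma$ has utility at most $F(4\gamma n)+\varepsilon n$. For one $\hat p$, this fails with probability at most $e^{-2\varepsilon^2n}$, by Lemma 5.1.

Let $M$ be stable under $p$, and choose $\hat p$ as above. If at least $\varepsilon n$ pairs of $M$ had both quantiles above $2\gamma$, then property 1 and (4) would give a pair that blocks under $p$. So property 2 applies to all but $\varepsilon n$ pairs of $M$, which proves the bound. For a target matching, use $F(\Lambda)\le\Lambda$. ∎

## 7 Conclusion

In random markets with sign noise of sufficient amplitude, private persuasion with $d$ worlds is worth as much as the freedom to make pairs about $2^d$ times as likely as chance. This holds for every world-independent objective, up to a small error in the exponent and a small additive error. One bit per agent suffices, and the policy can be computed efficiently. Public persuasion gives no asymptotic gain with $o(n/\log n)$ worlds.

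Several questions remain. We have the exact exponent only for sign noise. For other centered noise we prove an exponential lower bound, but no matching upper bound. Our lower bounds on the number of worlds that public policies need have no matching constructions. We also do not treat objectives that depend on the world, where the choice of matching itself reveals information. Finally, Theorem 5.5 uses logarithmically many worlds, and it would be interesting to know whether constantly many suffice for group objectives when agents learn from each other.

## A Omitted Proofs

### Proof of Lemma 3.4

**Sign noise.** There are at least $2^d/(d+1)$ zero-sum sign vectors. The quantity $\langle h-h'',h\rangle$ is twice the Hamming distance between $h$ and $h''$. Writing $H$ for the binary entropy function, we get
$$q_1\le(d+1)\,2^{-(1-H(\alpha/2))d}.$$
Choose $\alpha\le1/10$ with $H(\alpha/2)\le\eta/2$. This gives the first bound.

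Next, $z(h,h')=(h+h')/2$. So $\langle h-h'',z(h,h')\rangle$ is twice the number of worlds in which $h=h'\ne h''$. For unconstrained independent signs, this number is binomial with parameters $d$ and $1/4$. Hoeffding's inequality gives $q_2\le(d+1)^3e^{-2d/25}$, which is at most $2^{-d/10}$ for large $d$.

**Centered noise.** Let $\nu>0$ be the variance of the underlying distribution. Then $\mathbb E\|h\|^2=\nu(d-1)$ and $\mathbb E\langle h,h'\rangle=0$. By McDiarmid's inequality, except with probability $e^{-\Omega(d)}$, the vectors $h,h',h''$ have squared norms at least $0.95\nu d$ and pairwise inner products of absolute value at most $0.05\nu d$.

On this event $\langle h-h',h\rangle>0>\langle h-h',h'\rangle$. So $z=z(h,h')$ equals $\theta h+(1-\theta)h'$ for some $\theta\in(0,1)$. Orthogonality gives
$$\langle h,z\rangle=\|z\|^2\ge0.95\nu d\,\big(\theta^2+(1-\theta)^2\big)-0.1\nu d\,\theta(1-\theta)\ge0.45\nu d.$$
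Also $\langle h'',z\rangle\le0.05\nu d$ and $\langle h-h'',h\rangle\ge0.9\nu d$. Thus $\alpha=\nu/3$ works. ∎

### Proof of Lemma 4.4

We use the following result of Pittel (1992). Under independent uniformly random preferences, w.h.p. some stable matching has total rank $(2+o(1))n^{3/2}$, where the total rank sums, over all $2n$ agents, the position of the agent's partner in her list.

By a Chernoff bound and a union bound, w.h.p. the $j$-th smallest loss of every agent is at most $(2j+24\ln n)/n$, for all $j$. Hence the total loss of $M_0$ is w.h.p. at most $5\sqrt n$. We now bound the contribution of side $A$. Side $B$ is symmetric.

For a fixed matching, let $x_i$ and $y_i$ be the losses of the members of its $i$-th pair in $A$ and $B$, and let $s=\sum_ix_i$. The expected number of matchings with $s<2$ and $\sum_iy_i\le5\sqrt n$ is at most
$$n!\cdot\frac{2^n}{n!}\cdot\frac{(5\sqrt n)^n}{n!}\to0.$$
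We may therefore restrict attention to $2\le s\le5\sqrt n$. Given such an $x$, the probability that the matching is stable is
$$\int_{[0,1]^n}\prod_{i\ne j}(1-x_iy_j)\,dy\le\prod_j\frac1{s-x_j}\le e^2s^{-n},$$
where the last step uses $x_j/s\le1/2$.

Let $\Phi(w)=\sum_iw_i\mathbf 1_{w_i>K}$, which is nondecreasing in each coordinate, and put $\theta=24(n/D+\ln n)$. Let $E_1,\dots,E_n$ be independent exponential variables of mean $1$, so that $Y=E/\sum_iE_i$ is uniform on the simplex. Write $x=sY$. The expected number of stable matchings with $2\le s\le5\sqrt n$ and $\Phi(\sqrt n\,x)>\theta$ is at most
$$n!\,e^2\int_2^{5\sqrt n}\frac{ds}{s\,(n-1)!}\cdot\mathbb P\big(\Phi(5nY)>\theta\big)\le e^2n\ln n\cdot\mathbb P\big(\Phi(5nY)>\theta\big).$$
Except with probability $e^{-\Omega(n)}$, we have $5nY_i\le6E_i$ for all $i$. Moreover,
$$\mathbb E\,e^{\Phi(6E)/12}\le(1+2e^{-K/12})^n\le e^{2n/D},$$
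so $\mathbb P(\Phi(6E)>\theta)\le n^{-2}$. The expected number above therefore tends to $0$.

Every deep agent $x$ has $t_x\le2\sqrt n\,\ell_{xM_0(x)}$. Summing over both sides, w.h.p. $\sum_{x\text{ deep}}t_x\le4\theta$. Since $e\le D\le n$, we have $\ln n\le(n/D)\ln D$, and so $\theta=O((n/D)\ln D)$. All failure probabilities tend to $0$ with $n$ uniformly in $D$. As $n\ge C_0$, they are $o(1)$ in the sense of Section 4. ∎
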